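# A SHORT PROOF OF CONSISTENCY IN SEGMENTED MULTIVARIATE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Liu, Wu and Zidek (1997) proved that a modified Schwarz criterion consistently estimates the number of thresholds in a segmented linear regression. They assume a known upper bound on that number, a design that is nondegenerate on both sides of each threshold, and i.i.d., locally exponentially bounded errors independent of the design. We prove their theorem in full from one elementary lemma. A single inequality for the selected fit excludes both too many and too few thresholds, and shows that the estimated locations are consistent. For i.i.d. covariates with a finite, nonsingular second moment matrix, and a partitioning variable with a positive continuous density near the thresholds, one more lemma yields their other two theorems: the rate $1/n$ at thresholds satisfying their jump condition, and asymptotic normality of the estimated coefficients and variance.

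*Key words and phrases:* Asymptotic normality, basic inequality, consistency, rate of convergence, Schwarz criterion, segmented regression.

## 1. Introduction

A response may follow one linear relationship while some covariate, such as temperature or weight, is below a threshold, and another once the threshold is passed. An analyst who does not know how many thresholds there are cannot leave the choice to least squares, because an extra threshold never worsens the fit. A penalty is needed that outweighs whatever can be gained by fitting noise, but not what is lost by missing a true change.

Yao (1988) showed that the criterion of Schwarz (1978) strikes this balance for changes in a normal mean. Liu, Wu and Zidek (1997), hereafter LWZ, treated several covariates and non-Gaussian errors by using a heavier penalty. Their main result, Theorem 4.1, is the consistency of the selected number of thresholds. Its proof takes four lemmas. It finds the limit of a misspecified least squares fit near each threshold, and it treats small and large models separately, each through a refinement of the fitted partition. A further proposition gives consistency of the locations.

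Later work on related models also proceeds by cases. Zheng, Eckley and Fearnhead (2019) split the sample into regions with one change or none, and combine five local probability bounds. Do, Do and McKinley (2026), for continuous piecewise linear signals in Gaussian noise, use bracketing entropy and separate arguments for overfitting, underfitting and localization.

Two papers are closest to ours in method. Boysen, Kempe, Liebscher, Munk and Wittich (2009) study penalized fitting of step functions by comparing the criterion at the estimate with its value at the truth. This is the "basic inequality" method (see van de Geer (2000)). Acharya, Diakonikolas, Li and Schmidt (2016) bound the prediction error in segmented regression, for sub-Gaussian errors and a given number of pieces, by a union bound over translated subspaces. Our Lemma 5.1 is their device combined with the exponential tail bound used by LWZ, and we claim no novelty for either ingredient.

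The simplification comes from applying this lemma once, to the selected fit $\hat f$ alone. Let $\hat l$ and $l^0$ be the selected and true numbers of thresholds, $\mu$ the mean vector, $\sigma^2$ the error variance and $\lambda_n/n$ the penalty per threshold. We obtain

$$\hat l+\frac{\|\hat f-\mu\|^2}{2\sigma^2\lambda_n}\le l^0+o_p(1). \tag{1.1}$$

The first term shows that there are at most $l^0$ estimated thresholds. The second forces one of them to lie near each true threshold. No partition is refined, no misspecified limit is computed, and no rejected model is analysed.

LWZ also prove a $1/n$ rate for the thresholds, by an argument on geometric grids like that of Chan (1993), and asymptotic normality of the other estimates. We deduce both from one fact: the total squared bias due to misallocated observations is bounded in probability. The tool is a form of the inequality of Dubins and Savage (1965), which we prove by the method of Hájek and Rényi (1955). Such inequalities have been used for change-points by Bai (1994) and Lavielle and Moulines (2000), and profiling out the coefficients is a standard step (see Hansen (2000)).

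Section 2 defines the estimates, and Section 3 gives two examples of what the proofs must accommodate. Section 4 states the theorems, numbered as in LWZ, and Section 5 proves them.

## 2. The Estimation Procedure

Let $\mathbf x_t=(1,x_{t1},\dots,x_{tp})'$, and write $z_t=x_{td}$ for the designated partitioning variable. The model is

$$Y_t=\mu_t+\epsilon_t,\qquad \mu_t=\mathbf x_t'\beta_i^0\ \text{ if } z_t\in(\tau^0_{i-1},\tau^0_i],\qquad t=1,\dots,n, \tag{2.1}$$

where $-\infty=\tau_0^0<\tau_1^0<\dots<\tau^0_{l^0+1}=\infty$ and $\beta^0_j\ne\beta^0_{j+1}$ for $j=1,\dots,l^0$. The errors are i.i.d., independent of the covariates, with mean $0$ and variance $\sigma^2>0$. We write $Y,\mu,\epsilon$ for the corresponding vectors in $\mathbb R^n$ and $\|\cdot\|$ for the Euclidean norm. A fixed bound $L\ge l^0$ is given.

Let $\mathcal F_l$ be the set of vectors $f\in\mathbb R^n$ of the form

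$$f_t=\mathbf x_t'\beta_i\ \text{ if } z_t\in(\tau_{i-1},\tau_i],\qquad -\infty=\tau_0<\tau_1<\dots<\tau_{l+1}=\infty,$$

with arbitrary thresholds and coefficients. These sets increase with $l$. A threshold affects $f$ only through the number of $z_t$ that do not exceed it. Hence *$\mathcal F_L$ is a union of at most $(n+1)^L$ linear subspaces, each of dimension at most $(L+1)(p+1)$.*

Put $S_l=\min_{f\in\mathcal F_l}\|Y-f\|^2$ and $p_l=(l+1)p+l$. The estimate $\hat l$ is any minimizer over $0\le l\le L$ of

$$MIC(l)=\ln\frac{S_l}{n-p_l}+p_l\frac{c_n}{n}. \tag{2.2}$$

LWZ take $c_n=c_0(\ln n)^{2+\delta_0}$ with $c_0,\delta_0>0$. We need only

$$c_n/\ln^2n\to\infty,\qquad c_n/n\to0. \tag{2.3}$$

Let $\hat f\in\mathcal F_{\hat l}$ attain $S_{\hat l}$, with thresholds $\hat\tau_j$ and coefficients $\hat\beta_i$, and let $\hat\sigma^2=S_{\hat l}/(n-p_{\hat l})$. Since $\mu\in\mathcal F_{l^0}$,

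$$S_{l^0}\le\|\epsilon\|^2. \tag{2.4}$$

## 3. Two Examples

Neither example is used in the proofs.

**Example 3.1.** The scale $\ln^2n$ in (2.3) cannot be lowered. Take $l^0=0$, $L\ge2$, distinct $z_t$, and errors with density $e^{-|u|}/2$. Then $S_0=\|\epsilon\|^2-O_p(1)$. Two thresholds can isolate any one observation, so $S_2\le\|\epsilon\|^2-\max_t\epsilon_t^2$. Since $\sigma^2=2$ and $\max_t|\epsilon_t|/\ln n\to1$ in probability,

$$n\{MIC(2)-MIC(0)\}\le-\{\tfrac12+o_p(1)\}\ln^2n+2(p+1)c_n.$$

Thus $P(\hat l=l^0)\to0$ if $c_n=o(\ln^2n)$.

**Example 3.2.** Let $p=1$, let the $z_t$ be i.i.d. uniform on $[-1,1]$, and let $\mu_t=(a+z_t)\mathbf 1(z_t>0)$. There is a jump if $a\ne0$ and a kink if $a=0$. Hidalgo, Lee and Seo (2019) show that at a kink the unconstrained least squares threshold converges only at the rate $n^{-1/3}$, while the coefficients remain asymptotically normal. The normality argument of LWZ invokes their Lemma 5.5, which gives the required remainder only for thresholds converging faster than $n^{-1/2}$. Our argument uses no rate for the thresholds and covers both cases.

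## 4. Asymptotic Properties of the Estimates

The errors are *locally exponentially bounded* (LEB) if there are constants $c,T>0$ such that

$$Ee^{u\epsilon_1}\le e^{cu^2}\quad\text{for }|u|\le T. \tag{4.1}$$

**Assumption 4.1.** For every sufficiently small $\delta>0$ there is a $\kappa>0$ such that, with probability tending to one, the matrices

$$\sum_{t=1}^n\mathbf x_t\mathbf x_t'\mathbf 1(\tau_j^0-\delta<z_t\le\tau_j^0),\qquad \sum_{t=1}^n\mathbf x_t\mathbf x_t'\mathbf 1(\tau_j^0<z_t\le\tau_j^0+\delta),\qquad j=1,\dots,l^0,$$

all have smallest eigenvalue at least $\kappa n$.

LWZ assume either stationary ergodic covariates with positive definite second moment matrices on the small one-sided neighbourhoods of each threshold, or fixed covariates for which the matrices above, divided by $n$, have positive definite limits. Each condition implies ours, the first by the ergodic theorem.

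**Theorem 4.1.** *In model (2.1), suppose that the errors are LEB, that $l^0\le L$, and that (2.3) and Assumption 4.1 hold. Then $P(\hat l=l^0)\to1$. Moreover, $\hat\tau_j\to\tau_j^0$ in probability for $j=1,\dots,l^0$.*

**Remark.** For the first conclusion, Assumption 4.1 is needed for just one $\delta$ that makes the windows $(\tau_j^0-\delta,\tau_j^0+\delta]$ disjoint. All our proofs also apply if candidate thresholds are confined to the observed $z_t$. In that case (2.4) holds with probability tending to one, as is seen by replacing $\tau_j^0$ with the largest observation in $(\tau_j^0-\delta,\tau_j^0]$.

The other two theorems concern random covariates. Write $g_{jt}=\mathbf x_t'(\beta^0_{j+1}-\beta^0_j)$.

**Assumption 4.2.** The $\mathbf x_t$ are i.i.d., $E\mathbf x_1\mathbf x_1'$ is finite and nonsingular, and $z_1$ has a positive continuous density near each true threshold.

Nonsingularity follows from Assumption 4.1 when $l^0\ge1$. When $l^0=0$ it just says that the coefficients are identifiable. LWZ also require a moment of $\|\mathbf x_1\|$ of order above four and continuity of $E(\mathbf x_1\mathbf x_1'\mid z_1=z)$; we use neither. Their jump condition at the $j$th threshold is the following.

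**Assumption 4.2′.** For some $\eta,\delta>0$, $\ \inf_{|z-\tau_j^0|<\delta}P(|g_{j1}|>\eta\mid z_1=z)>0$.

**Theorem 4.2.** *Under the conditions of Theorem 4.1 and Assumption 4.2, $\hat\tau_j-\tau_j^0=O_p(1/n)$ for each $j$ at which Assumption 4.2′ holds.*

**Theorem 4.3.** *Under the conditions of Theorem 4.1 and Assumption 4.2, for $i=1,\dots,l^0+1$,*

$$\sqrt n(\hat\beta_i-\beta_i^0)\xrightarrow{d}N(0,\sigma^2G_i^{-1}),\qquad \sqrt n(\hat\sigma^2-\sigma^2)\xrightarrow{d}N(0,\operatorname{Var}\epsilon_1^2),$$

*where $G_i=E\{\mathbf x_1\mathbf x_1'\mathbf 1(\tau^0_{i-1}<z_1\le\tau_i^0)\}$.*

## 5. Proofs

One lemma suffices for Theorem 4.1.

**Lemma 5.1.** *If the errors in (2.1) are LEB, there is a constant $C$ such that, with probability tending to one,*

$$\|Y-f\|^2\ge\|\epsilon\|^2+\tfrac12\|f-\mu\|^2-C\ln^2n\quad\text{for all }f\in\mathcal F_L. \tag{5.1}$$

**Proof.** Condition on the covariates. Adjoin $\mu$ to each of the subspaces making up $\mathcal F_L$, and choose an orthonormal basis of each resulting span. A basis has at most $r=(L+1)(p+1)+1$ members.

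The coordinates of a unit vector $q$ lie in $[-1,1]$, so (4.1) and independence give $Ee^{\pm Tq'\epsilon}\le e^{cT^2}$. Put $m=(L+1)T^{-1}\ln n$. By Markov's inequality, the probability that $|q'\epsilon|>m$ for some vector $q$ in some basis is at most $2e^{cT^2}r(n+1)^Ln^{-L-1}$. This bound does not depend on the covariates and tends to zero.

Outside that event, expand $f-\mu=\sum_ka_kq_k$ in the appropriate basis. Then

$$\|Y-f\|^2-\|\epsilon\|^2=\sum_k(a_k^2-2a_kq_k'\epsilon)\ge\sum_k(\tfrac12a_k^2-2m^2)\ge\tfrac12\|f-\mu\|^2-2rm^2.\qquad\square$$

**Proof of Theorem 4.1.** Put $\lambda_n=(p+1)c_n$. Exponentiating $MIC(\hat l)\le MIC(l^0)$ and using (2.4) gives

$$\|Y-\hat f\|^2\le\|\epsilon\|^2\,\frac{n-p_{\hat l}}{n-p_{l^0}}\,e^{(l^0-\hat l)\lambda_n/n}=\|\epsilon\|^2+\sigma^2\lambda_n\{l^0-\hat l+o_p(1)\}.$$

The equality holds because $0\le\hat l\le L$, the fraction is $1+O(1/n)$, $\lambda_n\to\infty$, $\lambda_n/n\to0$, and $\|\epsilon\|^2/n\to\sigma^2$ in probability. Compare this with (5.1) at $f=\hat f$. Since $\ln^2n=o(\lambda_n)$, we obtain (1.1):

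$$\hat l+\frac{\|\hat f-\mu\|^2}{2\sigma^2\lambda_n}\le l^0+o_p(1).$$

As $\hat l$ is a nonnegative integer, it follows that

$$P(\hat l\le l^0)\to1,\qquad \|\hat f-\mu\|^2=O_p(\lambda_n)=o_p(n). \tag{5.2}$$

Take any $\delta$ as in Assumption 4.1 for which the $l^0$ windows $(\tau_j^0-\delta,\tau_j^0+\delta]$ are disjoint. If the $j$th window contains no estimated threshold, then $\hat f$ uses a single coefficient vector $\gamma$ throughout it. On the event in Assumption 4.1, summing over the two halves of the window gives

$$\|\hat f-\mu\|^2\ge\kappa n\big(\|\gamma-\beta_j^0\|^2+\|\gamma-\beta^0_{j+1}\|^2\big)\ge\tfrac12\kappa n\|\beta^0_{j+1}-\beta^0_j\|^2.$$

By (5.2), this has probability tending to zero. So with probability tending to one, each of the $l^0$ windows contains an estimated threshold, and there are at most $l^0$ such thresholds in all. Then $\hat l=l^0$ and $|\hat\tau_j-\tau_j^0|\le\delta$ for every $j$. $\square$

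This completes the proof of the main theorem. The remaining two theorems share a lemma and a proposition. Let

$$J_j(\tau)=\{t:\min(\tau,\tau_j^0)<z_t\le\max(\tau,\tau_j^0)\}$$

index the observations that change sides when $\tau_j^0$ is moved to $\tau$. We use Kolmogorov's inequality: partial sums $M_1,\dots,M_N$ of independent centred variables satisfy $P(\max_k|M_k|>s)\le s^{-2}\operatorname{Var}M_N$ for $s>0$.

**Lemma 5.2.** *In model (2.1), fix $j$, let $v_1,\dots,v_n$ be real functions of the covariates, and let $\theta,K>0$. With probability at least $1-8\sigma^2/(\theta K)$,*

$$\Big|\sum_{t\in J_j(\tau)}v_t\epsilon_t\Big|\le K+\theta\sum_{t\in J_j(\tau)}v_t^2\quad\text{for all }\tau.$$

**Proof.** Condition on the covariates. List the observations with $z_t>\tau_j^0$ in increasing order of $z_t$, and the others in decreasing order, breaking ties by index. Every $J_j(\tau)$ is an initial segment of one of these two lists.

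Renumber along one list and set

$$w_k=K+\theta\sum_{i\le k}v_i^2,\qquad M_k=\sum_{i\le k}\frac{v_i\epsilon_i}{w_i}.$$

Since $\theta v_i^2/w_i^2\le1/w_{i-1}-1/w_i$, we have $\operatorname{Var}M_k\le\sigma^2/(\theta K)$. Hence $\max_k|M_k|\le\frac12$ except with probability at most $4\sigma^2/(\theta K)$. When this holds, summation by parts gives, for every $k$,

$$\Big|\sum_{i\le k}v_i\epsilon_i\Big|=\Big|w_kM_k-\sum_{i<k}(w_{i+1}-w_i)M_i\Big|\le w_k.$$

Adding the exceptional probabilities for the two lists finishes the proof. $\square$

From now on assume the conditions of Theorem 4.3. By Theorem 4.1 we may work on the event that $\hat l=l^0$ and that each $\hat\tau_j$ lies in the $j$th of a fixed set of disjoint windows.

Let $X$ be the matrix whose $t$th row consists of the blocks $\mathbf x_t'\mathbf 1(\tau^0_{i-1}<z_t\le\tau_i^0)$, $i=1,\dots,l^0+1$. Define $\hat X$ in the same way from the $\hat\tau_j$. Stack the coefficients into $\beta^0$ and $\hat\beta$, so that $\mu=X\beta^0$. By the law of large numbers, $X'X/n\to G=\operatorname{diag}(G_1,\dots,G_{l^0+1})$, which is positive definite by Assumptions 4.1 and 4.2.

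The matrices $X$ and $\hat X$ differ only in the rows indexed by the disjoint union $B=\bigcup_jJ_j(\hat\tau_j)$. Define the misallocation bias

$$b=(\hat X-X)\beta^0.$$

Then $b_t=0$ off $B$. On $J_j(\hat\tau_j)$ we have $b_t=\pm g_{jt}$, with the same sign for all $t$ in that set.

**Proposition 5.1.** *Under the conditions of Theorem 4.3,*

$$\|b\|=O_p(1),\qquad S_{\hat l}=\|\epsilon\|^2+O_p(1),\qquad \sqrt n(\hat\beta-\beta^0)=G^{-1}n^{-1/2}X'\epsilon+o_p(1).$$

**Proof.** Put $\rho_n=n^{-1}\sum_{t\in B}\|\mathbf x_t\|^2$. For any $h>0$, Theorem 4.1 shows that, with probability tending to one,

$$\rho_n\le n^{-1}\sum_j\sum_t\|\mathbf x_t\|^2\mathbf 1(|z_t-\tau_j^0|\le h).$$

The mean of the right side does not depend on $n$. It tends to zero with $h$ by dominated convergence, since $P(z_1=\tau_j^0)=0$. Markov's inequality therefore gives $\rho_n=o_p(1)$.

Row $t$ of either $X$ or $\hat X$ has norm $\|\mathbf x_t\|$. Hence the entries of $(\hat X'\hat X-X'X)/n$ are bounded by $2\rho_n$, and

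$$\hat G:=\hat X'\hat X/n=G+o_p(1),\qquad \|n^{-1/2}\hat X'b\|\le\rho_n^{1/2}\|b\|, \tag{5.3}$$

the last bound being the Cauchy–Schwarz inequality.

We apply Lemma 5.2 twice. First, each entry of $n^{-1/2}(\hat X-X)'\epsilon$ is a sum of at most two terms $\pm\sum_{t\in J_j(\hat\tau_j)}v_t\epsilon_t$, where $v_t$ is a fixed coordinate of $n^{-1/2}\mathbf x_t$. For any $K>0$, such a term exceeds $2K$ in absolute value with probability at most $8\sigma^2/(\theta K)+P(\theta\rho_n>K)$. Letting $n\to\infty$ and then $\theta\to\infty$ shows that the term is $o_p(1)$. With (5.3), this gives

$$U:=n^{-1/2}\hat X'(\epsilon-b)=n^{-1/2}X'\epsilon+o_p(1)(1+\|b\|). \tag{5.4}$$

Here $n^{-1/2}X'\epsilon=O_p(1)$, because it has mean zero and covariance $\sigma^2G$.

Second, take $v_t=g_{jt}$, $\theta=\frac14$ and $K$ large, and sum over $j$. This gives

$$2|\epsilon'b|\le\tfrac12\|b\|^2+O_p(1). \tag{5.5}$$

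Now $Y=\hat X\beta^0+(\epsilon-b)$, and $\hat\beta$ is the ordinary least squares coefficient of $Y$ on $\hat X$. Whenever $\hat G$ is invertible, an event whose probability tends to one,

$$\sqrt n(\hat\beta-\beta^0)=\hat G^{-1}U,\qquad S_{\hat l}=\|\epsilon-b\|^2-U'\hat G^{-1}U. \tag{5.6}$$

Combining (2.4) with (5.3)–(5.6) yields

$$0\ge S_{\hat l}-\|\epsilon\|^2=\|b\|^2-2\epsilon'b-U'\hat G^{-1}U\ge\{\tfrac12-o_p(1)\}\|b\|^2-O_p(1).$$

This proves the first two assertions. The third then follows from (5.3), (5.4) and (5.6). $\square$

**Proof of Theorem 4.3.** Proposition 5.1 gives the expansion of $\hat\beta$, and also

$$\sqrt n(\hat\sigma^2-\sigma^2)=n^{-1/2}\sum_t(\epsilon_t^2-\sigma^2)+o_p(1).$$

Both $X'\epsilon$ and $\sum_t(\epsilon_t^2-\sigma^2)$ are sums of i.i.d. centred terms. Those terms have covariance $\sigma^2G$ and variance $\operatorname{Var}\epsilon_1^2$ respectively, the latter being finite by (4.1). The central limit theorem completes the proof. $\square$

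**Proof of Theorem 4.2.** Fix $K>0$. Let $N_-$ and $N_+$ count the observations with $|g_{jt}|>\eta$ whose $z_t$ lies in $(\tau_j^0-K/n,\tau_j^0]$ and $(\tau_j^0,\tau_j^0+K/n]$, respectively. These counts are binomial. By Assumptions 4.2 and 4.2′, their means are at least $aK$ for large $n$, where $a>0$ does not depend on $K$. Chebyshev's inequality gives $P(N_\pm\le aK/2)\le4/(aK)$.

If $|\hat\tau_j-\tau_j^0|>K/n$, then $J_j(\hat\tau_j)$ includes all the observations in one of the two intervals, so $\|b\|^2\ge\eta^2\min(N_-,N_+)$. Therefore

$$\limsup_nP(n|\hat\tau_j-\tau_j^0|>K)\le\frac8{aK}+\limsup_nP(\|b\|^2>\eta^2aK/2).$$

By Proposition 5.1, the right side tends to zero as $K\to\infty$. $\square$

## 6. Concluding Remarks

The proof of Theorem 4.1 uses two features of segmented regression. The candidate fits lie in polynomially many subspaces of bounded dimension, and missing a threshold costs a squared bias of order $n$. Exponential moments enter only in Lemma 5.1, and Example 3.1 shows that the order $\ln^2n$ obtained there cannot be improved for LEB errors.

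We have proved the three numbered theorems of LWZ, but not the extensions they mention without proof. These concern nonrandom covariates in Theorems 4.2 and 4.3, a weaker jump condition, and the rate for a threshold at which the model is continuous. For the last, see Example 3.2.
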